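# Critical Noise Levels in Reliable Active Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Yang, Wang, and Song (2025) bound the number of queries a reliable apprentice needs under Massart noise with gap $\Delta$ by $O(\mathfrak e\,\Delta^{-2}\log(|\Pi|T/\delta))$. Here $\mathfrak e$ is the eluder dimension of the policy class $\Pi$, centered at the optimal policy. Their lower bound does not involve $|\Pi|$. We show that, for $\Delta\le 1/10$ and $|\Pi|$ at least quadratic in $\mathfrak e$, there are three-action classes on which only the $\log T$ term of the upper bound can be removed.

We then identify what the centered eluder dimension misses, for every class over countable state and action sets. Let $r$ be the smallest list size for which the class has finite list Littlestone dimension. A learner that is reliable under all preferential oracles can have query complexity bounded independently of the horizon $T$ if and only if $\mathfrak e<\infty$ and $\Delta>(r-1)/(2r)$. Otherwise the query complexity is linear in $T$. There are therefore infinitely many critical gaps, $1/4,1/3,3/8,\ldots$, and each occurs for a class with $\mathfrak e=1$. If reliability is required only at the known gap $\Delta$, the critical value is $(r-1)/(3r+1)$. If actions do not affect transitions, the same statements hold with list Natarajan dimensions. All results assume a failure probability $\delta\le 1/16$.

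**Keywords:** Apprenticeship Learning, Reliable Learning, Massart Noise, Eluder Dimension, List Learning, Lower Bounds

## 1. Introduction

Picture a warehouse cart that can wait, move left, or move right, and that calls a dispatcher when in doubt. Suppose waiting is always correct. The dispatcher says "wait" 40% of the time and names each direction 30% of the time. Without noise, one call might settle the matter. With noise, the cart must exclude another explanation: it should always move, the correct direction varies from place to place, and the dispatcher is right 60% of the time. Whether this explanation can ever be excluded depends on how well the moving policies can fit the dispatcher's errors. A complexity measure that only records where policies differ from the correct one cannot detect this.

We study this effect in the model of Hanneke, Yang, Wang, and Song (2025), henceforth HYWS. There are a state set $\mathcal S$, an action set $\mathcal A$, and a known class $\Pi\subseteq\mathcal A^{\mathcal S}$ containing an unknown optimal policy $\pi^*$. An *environment* consists of an initial state distribution, a time-invariant transition kernel $P(\cdot|s,a)$, and an oracle $P(\cdot|s)$. In each of $T$ rounds, the learner sees the state $s_t$ and either picks an action itself or *queries*. A query draws a fresh action from $P(\cdot|s_t)$, which the learner must execute. A *reliable* learner ensures, with probability at least $1-\delta$, that every action it picks itself agrees with $\pi^*$.

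For a noiseless oracle, HYWS prove that a learner that never errs needs exactly $\min\{\mathfrak e,T\}$ queries. Under Massart noise they prove the bounds

$$
\Omega\Big(\min\Big\{T,\ \mathfrak e+\frac1{\Delta^2}\log\frac1\delta\Big\}\Big)
\qquad\text{and}\qquad
O\Big(\frac{\mathfrak e}{\Delta^2}\log\frac{|\Pi|T}{\delta}\Big).
$$

One might hope that $\log|\Pi|$ is an artifact of a union bound, so that $\mathfrak e$ alone controls the noisy problem too. We show that this fails as soon as there are three actions, and we characterize the missing ingredient. Which combinatorial dimension matters depends on the numerical value of $\Delta$.

### 1.1. Related Work

The closest work is HYWS. They motivate the factor $\log|\Pi|$ by noting that $\log_{|\mathcal A|}|\Pi|$ is at most of the order of the eluder dimension *maximized over centers*. That observation does not show that a product is necessary, or that $|\Pi|$ matters at a given $\pi^*$. Our results concern the centered dimension, in which their theorems are stated, and are consistent with those theorems.

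Reliable prediction goes back to Rivest and Sloan (1988), and the KWIK model of Li, Littman, and Walsh (2008) is an online relative. Sekhari, Sridharan, Sun, and Wu (2023) and Sriraman, Liu, Hsu, and Block (2026) study episodic imitation of noisy experts, without requiring every unassisted action to be correct.

The dimensions we use come from list learning. Moran, Sharon, Tsubari, and Yosebashvili (2023) introduced list Littlestone dimensions and a corresponding list predictor, which we use in our analysis. List Natarajan dimensions, with Sauer-type lemmas, appear in Daniely, Schapira, and Shahaf (2015) and Charikar and Pabbaraju (2023). In list learning, the list size is a resource given to the learner. Our learner outputs single actions, and the relevant list size is determined by the noise.

Several other techniques are borrowed. Our query rule is the disagreement rule of Cohn, Atlas, and Ladner (1994). Indexing predictors by their update times follows Ben-David, Pál, and Shalev-Shwartz (2009) and Hanneke, Moran, Raman, Subedi, and Tewari (2023). Section 3 uses a second-moment form of soft covering (Wyner, 1975). Lemma 10 adapts the counting of shattered sets used by Alon, Hanneke, Holzman, and Moran (2021).

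## 2. Summary of Main Results

**Notation:** Throughout, $\mathcal S$ and $\mathcal A$ are countable, $|\Pi|\ge2$, and $0<\delta\le1/16$. We write $[n]=\{1,\ldots,n\}$ and $\log x=\ln\max\{x,3\}$. For $V\subseteq\Pi$, let $\mathrm{DIS}(V)$ be the set of states at which two members of $V$ differ, and let $V_{s\to a}=\{\pi\in V:\pi(s)=a\}$. Learners may be randomized.

**Definition 1** *States $z_1,\ldots,z_n$ form an* eluder sequence *if each $z_i$ has a witness $\pi_i\in\Pi$ that differs from $\pi^*$ at $z_i$ and agrees with $\pi^*$ at $z_1,\ldots,z_{i-1}$. The supremum of the lengths of such sequences is $\mathfrak e=\mathfrak e_{\pi^*}(\Pi)$.*

For $\Delta>0$, an environment has *gap $\Delta$ for $\pi$* if $P(\pi(s)|s)\ge P(a|s)+\Delta$ for all $s$ and all $a\ne\pi(s)$. This is the Massart condition. *Gap $0$* means that $P(\pi(s)|s)>P(a|s)$ for all such $s,a$, which HYWS call a preferential oracle.

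We distinguish the gap $\rho$ at which the learner must be reliable from the gap $\Delta$ at which its queries are counted. Unless stated otherwise, $0\le\rho\le\Delta$ and $0<\Delta<1$.

**Definition 2** *A learner is $\rho$-*reliable *if, for every $\pi\in\Pi$ and every environment with gap $\rho$ for $\pi$, with probability at least $1-\delta$ all its unqueried actions agree with $\pi$.*

*Let $Q(T)$ be the least $q$ such that some $\rho$-reliable learner makes at most $q$ queries, with probability at least $1-\delta$, in every environment with gap $\Delta$ for $\pi^*$.*

*An environment is* exogenous *if its kernel does not depend on the action. Define $Q^{\rm ex}(T)$ in the same way, with both requirements restricted to exogenous environments.*

Clearly $Q^{\rm ex}(T)\le Q(T)\le T$. The algorithm of HYWS is $0$-reliable. The case $\rho=\Delta$ describes a learner that may trust the Massart assumption.

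**Three Actions:** Our first result determines the worst-case rate in terms of $\mathfrak e$ and $|\Pi|$.

**Theorem 3** *Let $d\ge1$ and $N\ge9d^2$ be integers, and let $\Delta\le1/10$. There are a three-action class with $|\Pi|\le N$ and a policy $\pi^*\in\Pi$ with $\mathfrak e=d$ such that, for all $\rho\le\Delta$ and all $T$,*

$$
Q^{\rm ex}(T)=\Omega\Big(\min\Big\{T,\ \frac{d}{\Delta^2}\log\frac N\delta\Big\}\Big).
$$

*Conversely, for $\rho=\Delta$, every finite class and every $\pi^*$ satisfy $Q(T)=O(\mathfrak e\,\Delta^{-2}\log(|\Pi|/\delta))$.*

**The Critical Gap:** To treat every class, we use two kinds of shattering.

**Definition 4** *Let $j\ge2$. A $j$-*ary tree *is a complete rooted tree in which each internal node carries a state and has $j$ outgoing edges carrying distinct actions. A class* shatters *it if each root-to-leaf path is consistent with a member of the class.*

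*A $j$-*ary cube *of size $h$ is a set $\{(z_i,B_i):i\in[h]\}$ with distinct states $z_i$ and $j$-element action sets $B_i$. A class* shatters *it if it realizes every element of $\prod_iB_i$ on these states.*

*Let $\mathrm{Ldim}_L$ be the supremum of the depths of shattered $(L+1)$-ary trees, and $\mathrm{Ndim}_L$ the supremum of the sizes of shattered $(L+1)$-ary cubes. Set both to $0$ for $L=\infty$. The* tree rank *of $\Pi$ is the least $L\in\{1,2,\ldots,\infty\}$ with $\mathrm{Ldim}_L(\Pi)<\infty$. The* cube rank *is defined likewise from $\mathrm{Ndim}_L$.*

The noise enters through the decreasing sequence

$$
\gamma_L=\rho+\frac{2L\Delta-L+1}{L+1},\qquad \gamma_\infty=\lim_{L\to\infty}\gamma_L=\rho+2\Delta-1 .
$$

**Theorem 5** *Let $\Pi$ have tree rank $r$, and let $\pi^*\in\Pi$.*

1. *We have $Q(T)>\frac12\min\{\mathfrak e,T\}$. In particular, $Q(T)>T/2$ if $\mathfrak e=\infty$.*
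2. *If $\mathfrak e<\infty$ and $\gamma_r\le0$, then $Q(T)=T$ for every $T$.*
3. *If $\mathfrak e<\infty$ and $\gamma_r>0$, then $\sup_TQ(T)<\infty$. If moreover $r\ge2$, then*
$$
Q(T)\ge\min\Big\{T,\ \frac{(1-\rho^2)\ln(1/\delta)}{2\gamma_r^2}-1\Big\}.
$$

*The same statements hold for $Q^{\rm ex}$ when $r$ is the cube rank.*

For finite $\mathfrak e$, the query complexity is thus bounded exactly when $\Delta$ strictly exceeds the following value.

| rank | $1$ | $2$ | $3$ | $4$ | $r$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho=0$ | $0$ | $1/4$ | $1/3$ | $3/8$ | $\frac{r-1}{2r}$ | $1/2$ |
| $\rho=\Delta$ | $0$ | $1/7$ | $1/5$ | $3/13$ | $\frac{r-1}{3r+1}$ | $1/3$ |

Every column occurs. The class consisting of $\pi^*\equiv0$ and all maps from $\mathbb N$ into a set of $r$ nonzero actions has $\mathfrak e=1$, and both its ranks equal $r$. The two ranks can also differ.

**Example 6** Let $\mathcal S=\mathbb Q$ and $\mathcal A=\{0,1,2\}$. Let $\Pi$ consist of $\pi^*\equiv0$ and the thresholds $s\mapsto1+\mathbb 1[s\ge z]$. Then $\mathfrak e=1$, so one query suffices without noise. Binary search gives $\mathrm{Ldim}_1=\infty$, while $\mathrm{Ldim}_2=\mathrm{Ndim}_1=1$. Hence $Q^{\rm ex}$ is bounded for every $\Delta>0$. Yet $Q(T)=T$ when $\rho=0$ and $\Delta\le1/4$, and when $\rho=\Delta\le1/7$. The difficulty arises because the oracle's errors steer the trajectory.

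Environments with gap $1/7$ satisfy the mixed margin condition of HYWS whenever its parameters obey $C\ge7^{\alpha/(1-\alpha)}$. For those parameters, Example 6 also rules out any sublinear bound that depends on the class only through $\mathfrak e$.

**The Learner:** One algorithm gives all the boundedness claims in Theorem 5. It needs only $\Pi$, $\rho$, and $\delta$, and we make no claim about its running time.

Let $(x_i,y_i)$ be the state and answer of the $i$-th query. For a finite set $I$ of positive integers, define

$$
\Pi^I_i=\{\pi\in\Pi:\pi(x_u)=y_u\text{ for all }u\in I,\ u<i\},\qquad w(I)=\tfrac12\prod_{u\in I}(u+1)^{-2}.
$$

The weights satisfy $\sum_Iw(I)\le\frac12\exp(\sum_{u\ge2}u^{-2})<1$. Let $b_i^I$ be the common action of $\Pi_i^I$ at $x_i$ if that set is nonempty and unanimous there, and let $b_i^I=\bot$ otherwise. Thus $b^I$ is the noiseless learner that trusts just the answers indexed by $I$. Its evidence against a policy $\pi$ is

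$$
S_n(\pi,I,\lambda)=\sum_{i\le n:\ b_i^I\notin\{\bot,\pi(x_i)\}}\Big(\lambda\big(\mathbb 1[y_i=b_i^I]-\mathbb 1[y_i=\pi(x_i)]+\rho\big)-\frac{\lambda^2}2\Big).
$$

> **Algorithm: SubsetApprentice**
>
> Start with $V=\Pi$ and $n=0$. In each round $t$:
> 1. If $V$ is nonempty and unanimous at $s_t$, take its action and end the round.
> 2. Otherwise query, increase $n$ by one, and record $(x_n,y_n)$.
> 3. Delete from $V$ every $\pi$ with $S_n(\pi,I,\lambda)\ge\ln\frac{2}{\delta\lambda w(I)}$ for some $I\subseteq[n]$ and some $\lambda\in\{\frac12,\frac14,\ldots\}$.

**Theorem 7** *SubsetApprentice is $\rho$-reliable. Suppose $\mathfrak e<\infty$, and let $L\in\{1,2,\ldots,\infty\}$ satisfy $\gamma_L>0$ and $D=\mathrm{Ldim}_L(\Pi)<\infty$. In every environment with gap $\Delta$ for $\pi^*$, with probability at least $1-\delta$, the number of queries is*

$$
O\Big(\frac{\mathfrak e}{\gamma_L^2}\Big((\mathfrak e+D)\log\frac{\mathfrak e+D}{\gamma_L}+\log\frac1\delta\Big)\Big).
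$$

Fix $\delta$ and a class with finite $\mathfrak e$ and tree rank $r\ge2$. As the gap decreases to its critical value, Theorems 5 and 7 show that $\sup_TQ(T)$ diverges as $\gamma_r^{-2}$, up to one logarithm.

**A Quantitative Converse:** Finite classes have rank $1$, but the higher dimensions still govern their query complexity.

**Theorem 8** *Let $\mathcal A$ be finite and $\rho+2\Delta<1$. Let $L$ be the largest integer with $\gamma_L>0$. If $q=\sup_TQ(T)$ is finite, then*

$$
\mathfrak e<2q\qquad\text{and}\qquad \mathrm{Ldim}_L(\Pi)\le C_L\,q^3(q+\log|\mathcal A|),
$$

*where $C_L$ depends only on $L$.*

For fixed $\rho,\Delta,\delta$, and $|\mathcal A|$ as above, $\sup_TQ(T)$ is therefore polynomially equivalent to $\mathfrak e+\mathrm{Ldim}_L(\Pi)$, uniformly over classes and optimal policies.

**Outline of the paper:** Section 3 proves Theorem 3. Section 4 proves the lower bounds of Theorem 5, and Theorem 8. Section 5 proves Theorem 7, which gives the boundedness claim for $Q$. Section 6 proves the boundedness claim for $Q^{\rm ex}$.

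## 3. Three Actions

We first record three tools used throughout. Data processing gives, for any event $E$,

$$
\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2. \tag{1}
$$

Next, call a quantity indexed by $i$ *predictable* if it is determined before $y_i$ is drawn. Let $g_i\in\{0,1\}$ be predictable. Let $X_i$ be determined once $y_i$ is drawn, lie in a fixed interval of length $2$, and have conditional mean at most $\mu$ whenever $g_i=1$. Hoeffding's lemma and Ville's inequality give, for $\lambda,u>0$,

$$
\mathbb P\Big(\exists n:\ \sum_{i\le n}g_i\big(\lambda(X_i-\mu)-\lambda^2/2\big)\ge u\Big)\le\exp(-u). \tag{2}
$$

**Lemma 9 (Lemma 13 of HYWS)** *Let $z_1,\ldots,z_n$ be states. Suppose that for each $i$, some $\pi\in\Pi$ differs from $\pi^*$ at $z_i$ and satisfies $|\{u<i:\pi(z_u)\ne\pi^*(z_u)\}|\le k$. Then $n\le(k+1)\mathfrak e$.*

**Proof of Theorem 3** For the lower bound it suffices to take $\rho=\Delta$. Set

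$$
n=\Big\lfloor\frac{\ln\max\{N,1/\delta\}}{100\Delta^2}\Big\rfloor\ge\frac{\ln(N/\delta)}{400\Delta^2},\qquad M=\Big\lfloor\frac{N-1}d\Big\rfloor\ge2\sqrt N .
$$

The actions are $0,+1,-1$, and the states form $d$ blocks of $n$ states each. We will choose words $c^1,\ldots,c^M\in\{\pm1\}^n$. The class consists of $\pi^*\equiv0$ and the policies $\pi_{b,m}$, for $b\in[d]$ and $m\in[M]$, which equal $c^m$ on block $b$ and $0$ elsewhere. An eluder sequence contains at most one state per block, and one state from each block gives an eluder sequence. So $\mathfrak e=d$.

All environments visit the states once each, block by block, and then remain at the last state. Put $\nu=(1-\Delta)/3\ge0.3$. The oracle $P^*$ answers $0$ with probability $\nu+\Delta$, and each sign with probability $\nu$. The oracle $P_{b,m}$ differs from it only on block $b$. At the $s$-th state of that block, it answers $0$, $c_s^m$, and $-c_s^m$ with probabilities $\nu+\Delta$, $\nu+2\Delta$, and $\nu-2\Delta$. These oracles have gap $\Delta$ for $\pi^*$ and $\pi_{b,m}$, respectively.

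Draw the potential answers for the first visits to all $dn$ states in advance. If $y$ is the answer vector of block $b$, the likelihood ratio of $P_{b,m}$ to $P^*$ is $\prod_s(1+\beta c_s^my_s)$, where $\beta=2\Delta/\nu\le2/3$.

Let $W=\min\{T,dn\}$. For a reliable learner, let $E_b$ be the event that, within the first $W$ rounds, it plays $0$ without querying somewhere in block $b$. Reliability gives $P_{b,m}(E_b)\le\delta$ for all $m$. We claim that the words can be chosen so that $P^*(E_b)\le1/2$ for every reliable learner and every $b$.

Suppose first that $N\ge1/\delta$. The $\chi^2$-divergence of $\frac1M\sum_mP_{b,m}$ from $P^*$ equals

$$
\frac1{M^2}\sum_{m,m'}\prod_{s=1}^n\big(1+\kappa c_s^mc_s^{m'}\big)-1,\qquad\kappa=2\nu\beta^2\le27\Delta^2 .
$$

For independent uniform words, each product with $m\ne m'$ has mean $1$. The expected divergence is thus at most $\exp(\kappa n)/M\le1/2$. Fix words for which it is at most $1/2$. The total variation distance is then at most $\frac12\sqrt{1/2}<3/8$, so $P^*(E_b)\le\delta+3/8<1/2$.

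If instead $N<1/\delta$, take any words. Then

$$
\mathrm{KL}(P^*\|P_{b,1})=-n\nu\ln(1-\beta^2)\le24n\Delta^2\le\tfrac14\ln(1/\delta),
$$

and (1) proves the claim.

Under $P^*$, the expected number of the first $W$ rounds that lie in blocks where $E_b$ occurs is at most $W/2$. With probability at least $1/3$, this number is below $3W/4$. Unless the learner errs, it queries in all the other rounds among the first $W$. It therefore makes more than $W/4$ queries with probability at least $1/3-\delta>\delta$.

For the upper bound, let $u=\ln(|\Pi|/\delta)$. Use Steps 1 and 2 of SubsetApprentice, but delete $\pi$ once some policy in $\Pi$ has matched at least $u/\Delta$ more answers than $\pi$. Let $H(\pi)$ be the number of queries so far at which $\pi$ differs from $\pi^*$. Let $A(\pi)$ be the number of answers matched by $\pi^*$ minus the number matched by $\pi$.

Apply (2) with $\lambda=\Delta$ and $\mu=-\Delta$, and take a union bound over $\pi$. With probability at least $1-\delta$, at all times and for all $\pi$,

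$$
A(\pi)>\Delta H(\pi)/2-u/\Delta .
$$

On this event $\pi^*$ is never deleted, and every surviving $\pi$ has $H(\pi)\le4u/\Delta^2$. Since $\pi^*$ was arbitrary, the learner is $\Delta$-reliable. Lemma 9 bounds its number of queries by $(1+4u/\Delta^2)\mathfrak e$. ∎

## 4. Lower Bounds for Every Class

A shattered tree is not yet an environment. The same state may occur at many nodes, and a Markov kernel cannot tell these occurrences apart. We first extract a structure without this defect.

The *type* of a tree node is the pair $(s,B)$ consisting of its state and its set of outgoing actions. A tree or cube is *avoiding* if each of its pairs $(s,B)$ has $\pi^*(s)\notin B$.

**Lemma 10** *Suppose $V$ shatters a $j$-ary tree of depth $m$ whose types lie in a finite set $\mathcal B$. If every $j$-ary cube contained in $\mathcal B$ and shattered by $V$ has size at most $d$, then $m\le jd\ln(|\mathcal B|+1)$.*

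**Proof** Let $\sigma(V)$ count the $j$-ary cubes in $\mathcal B$ shattered by $V$, including the empty cube. Let $(s,B)$ be the type of the root. A cube shattered by some $V_{s\to a}$ does not involve $s$, and is also shattered by $V$. If it is shattered by $V_{s\to a}$ for all $a\in B$, then $V$ also shatters its extension by $(s,B)$. Since $j\le2(j-1)$, it follows that

$$
\sum_{a\in B}\sigma(V_{s\to a})\le(j-1)\sigma(V).
$$

Induction on $m$ gives $\sigma(V)\ge(j/(j-1))^m\ge\exp(m/j)$. On the other hand, $\sigma(V)\le(|\mathcal B|+1)^d$. ∎

**Lemma 11** *Let $\mathfrak e<\infty$, $j\ge2$, and $h\ge1$.*

*(a) A shattered $j$-ary cube of size $h+\mathfrak e$ contains an avoiding cube of size $h$.*

*(b) Let $m=j^h$. If $\mathcal A$ is finite, one may instead take $m=\lceil jh\ln(j^h|\mathcal A|^j)\rceil$. Suppose $\Pi$ shatters a $j$-ary tree of depth $(\mathfrak e+1)hm$. Then it shatters an avoiding $j$-ary cube of size $h$, or an avoiding $j$-ary tree of depth $h$ whose nodes carry pairwise distinct states.*

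**Proof** In (a), the states whose action sets contain the action of $\pi^*$ form an eluder sequence. Discard them.

For (b), start at the root. If the next $hm$ levels contain an edge carrying the action of $\pi^*$, descend through one such edge and repeat. The states of the selected edges form an eluder sequence: a witness follows the same path and leaves the selected node by another edge. The procedure therefore stops after at most $\mathfrak e$ moves, at the top of an avoiding tree of depth $hm$.

Assume that no avoiding cube of size $h$ is shattered. We claim that every complete depth-$m$ subtree of the avoiding tree contains at least $j^h$ distinct states. If $m=j^h$, this holds because the states along a path of a shattered tree are distinct. For the other choice of $m$, a subtree with fewer than $j^h$ states has at most $j^h|\mathcal A|^j-1$ types. Lemma 10 would then give $m\le j(h-1)\ln(j^h|\mathcal A|^j)$, a contradiction.

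Now build a new tree from the top down. Each node to be filled is assigned a subtree of the avoiding tree, beginning with the whole tree for the root. In the top $m$ levels of the assigned subtree, choose a node whose state has not been used. One exists, because the new tree has fewer than $j^h$ internal nodes. Copy its type, and assign its $j$ child subtrees to the $j$ new children.

Each step uses at most $m$ levels, so the construction reaches depth $h$. Every new path is a subsequence of an old path, so the new tree is shattered. ∎

On these structures, the errors of a noisy oracle can pass for the correct answers of another policy.

**Lemma 12** *Suppose $\Pi$ shatters an avoiding $j$-ary cube of size $n$, or an avoiding $j$-ary tree of depth $n$ with distinct states. If $Q(T)<n\le T$, then*

$$
n\,\max\{\gamma_j,0\}^2\ge\tfrac12(1-\rho^2)\ln(1/\delta).
$$

*In the case of a cube, the same holds with $Q^{\rm ex}$ in place of $Q$.*

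**Proof** For a cube, let the environment visit its states in order, regardless of actions, and remain at the last one. For a tree, start at the root's state. An action on an edge to an internal child moves to that child's state, and every other action leaves the state unchanged. This is a valid kernel because the states are distinct. All remaining states are absorbing. We use this one deterministic kernel throughout.

Put $\bar p=(1-\rho)/2$ and $p=\bar p+\max\{\gamma_j,0\}/2$. At a pair $(s,B)$ of the structure, the oracle $P^*$ answers $\pi^*(s)$ with probability $p$, and otherwise a uniform element of $B$. Elsewhere it always answers $\pi^*(s)$. We have

$$
1>p\ge\bar p+\frac{\gamma_j}2=\frac{1+j\Delta}{j+1}.
$$

Hence $p-(1-p)/j\ge\Delta$, and $P^*$ has gap $\Delta$ for $\pi^*$.

Choose a uniform vertex of the cube, or a uniform path of the tree, and a policy $\theta\in\Pi$ realizing it. Fix $p'\in(0,\bar p)$. The oracle $P_\theta$ answers $\pi^*(s)$ with probability $p'$, and $\theta(s)$ otherwise. It has gap $1-2p'>\rho$ for $\theta$. Let $\bar P$ denote the average over $\theta$.

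Consider the transcript obtained by querying in each of the first $n$ rounds. In the tree case, the state under $P_\theta$ stays on the chosen path. In both cases, the choice made at the current state has not yet been revealed, since an answer revealing it would have moved the process on. So under $\bar P$, given the past, the next answer is $\pi^*(s)$ with probability $p'$ and is otherwise uniform on $B$. By the chain rule and the $\chi^2$ bound on Bernoulli divergence, the laws of this transcript satisfy

$$
\mathrm{KL}(P^*\|\bar P)\le n\,\frac{(p-p')^2}{p'(1-p')}.
$$

Take a learner attaining $Q(T)<n$. Let $E$ be the event that some round among the first $n$ is unqueried, and that the learner plays the action of $\pi^*$ in the first such round. This event is determined by the learner's random seed and the transcript above.

Reliability and the query bound give $P^*(E)\ge1-2\delta$. Under each $P_\theta$, the event $E$ is an error, because the structure is avoiding. Thus $\bar P(E)\le\delta$. By (1), the divergence is at least

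$$
(1-2\delta)\ln(1/\delta)-\ln2\ge\tfrac12\ln(1/\delta).
$$

Letting $p'\uparrow\bar p$ proves the inequality. In the cube case, all the environments used are exogenous. ∎

**Proof of the lower bounds in Theorem 5** Part 1 follows the noiseless argument of HYWS. Traverse an eluder sequence of length $n=\min\{\mathfrak e,T\}$, regardless of actions, with a noiseless oracle. The probability of playing the action of $\pi^*$ without querying in round $i$ is the same under $\pi^*$ as under the $i$-th witness. It is therefore at most $\delta$. By Markov's inequality and reliability, more than $n/2$ queries occur with probability at least $1-3\delta>\delta$.

For Parts 2 and 3 we may assume $r\ge2$, since $\gamma_1=\rho+\Delta>0$. For each finite $j$ with $2\le j\le r$, the class shatters $j$-ary trees of every depth. If $Q(T)<T$, apply Lemmas 11(b) and 12 with $h=n=Q(T)+1$. Taking $j=r$, or letting $j\to\infty$ if $r=\infty$, gives

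$$
(Q(T)+1)\max\{\gamma_r,0\}^2\ge\tfrac12(1-\rho^2)\ln(1/\delta).
$$

This is impossible if $\gamma_r\le0$, and is the claimed bound otherwise. For $Q^{\rm ex}$ and the cube rank, use Lemma 11(a) instead. ∎

Each of these arguments compares environments that share a deterministic kernel. Revealing the dynamics to the learner would not weaken the lower bounds.

**Proof of Theorem 8** Part 1 of Theorem 5 gives $1\le\mathfrak e<2q$. Put $j=L+1$ and $h=q+1$, so that $\gamma_j\le0$. Lemma 12 with $n=T=h$ excludes both outcomes of Lemma 11(b). Hence

$$
\mathrm{Ldim}_L(\Pi)<(\mathfrak e+1)\,h\,\big\lceil jh\ln(j^h|\mathcal A|^j)\big\rceil\le C_L\,q^3(q+\log|\mathcal A|).\qquad∎
$$

## 5. Reliable Learning Above the Critical Gap

We show that a wrong policy is soon deleted if the answers it matches can be predicted by short lists. The lists appear only in the analysis.

Fix $n$. Let $G_n$ be the event that SubsetApprentice makes an $n$-th query and that $\pi^*\in V$ when it does so. An *$(L,D)$-list system* assigns to each $K\subseteq[n]$ a predictable sequence of sets $\Lambda_i^K\subseteq\mathcal A$, each of size at most $L$. We require that, on $G_n$, every $\pi\in\Pi$ has a set $K$ with $|K|\le D$ such that

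$$
y_i=\pi(x_i)\quad\Longrightarrow\quad y_i\in\Lambda_i^K\ \text{ or }\ i\in K\qquad(i\le n). \tag{3}
$$

For use in Section 6, the next lemma allows time-dependent oracles, and any $\rho<1$ with $\rho\le2\Delta$.

**Lemma 13** *Suppose that each answer, conditionally on the past and the current state, has gap $\Delta$ for $\pi^*$. Suppose that an $(L,D)$-list system exists and that $\gamma=\gamma_L>0$. There is a universal constant $C$ such that $\mathbb P(G_n)\le\delta/4$ whenever*

$$
n\ge\frac{C\mathfrak e}{\gamma^2}\Big((\mathfrak e+D)\ln(n+1)+\ln\frac1\delta\Big). \tag{4}
$$

**Proof** Note that $\gamma\le\rho+\Delta$, so $\gamma<2$ and $\gamma\le3\Delta$. We consider only the first $n$ queries.

*Step 1: one predictor tracks $\pi^*$.* Build $I^*$ in order of $i$, adding $i$ when $b_i^{I^*}=\bot$ and $y_i=\pi^*(x_i)$. Then $\pi^*\in\Pi_i^{I^*}$ for all $i$, so $b_i^{I^*}\in\{\bot,\pi^*(x_i)\}$. The states indexed by $I^*$ form an eluder sequence, so $|I^*|\le\mathfrak e$.

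Call $i$ *settled* if $b_i^{I^*}\ne\bot$. This property is predictable. An unsettled index joins $I^*$ with conditional probability at least $\Delta$. Apply (2) to the unsettled indices, with $X_i=-\mathbb 1[y_i=\pi^*(x_i)]$, $\mu=-\Delta$, and $\lambda=\Delta$. With probability at least $1-\delta/8$, their number $U$ satisfies

$$
U\le2\Delta^{-2}\big(\mathfrak e+\ln(8/\delta)\big). \tag{5}
$$

*Step 2: disagreements have short descriptions.* For $J\subseteq[n]$, call $i$ *$J$-open* if some policy differs from $\pi^*$ at $x_i$ while agreeing with it at all $x_u$ with $u\in J$ and $u<i$. Let $g_i^J$ indicate that $i$ is settled, is $J$-open, and is not in $J$. For fixed $J$, this indicator is predictable.

Given $\pi$, build $J$ in order of $i$, adding $i$ when it is $J$-open and $\pi(x_i)=\pi^*(x_i)$. The selected states form an eluder sequence, so $|J|\le\mathfrak e$. Whenever $\pi(x_i)\ne\pi^*(x_i)$, the policy $\pi$ itself shows that $i$ is $J$-open. Therefore

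$$
g_i^J=\mathbb 1[i\text{ is settled and }\pi(x_i)\ne\pi^*(x_i)]. \tag{6}
$$

*Step 3: comparing $\pi^*$ with a list.* Define

$$
X_i^K=\mathbb 1[y_i=\pi^*(x_i)]-\mathbb 1\big[y_i\in\Lambda_i^K\setminus\{\pi^*(x_i)\}\big]+\rho .
$$

Let $p$ and $v$ be the conditional probabilities of the two events in this expression. For finite $L$, we have $v\le L(p-\Delta)$ and $v\le1-p$. Averaging these inequalities with weights $\frac2{L+1}$ and $\frac{L-1}{L+1}$ gives

$$
p-v\ge\frac{2L\Delta-L+1}{L+1}.
$$

For $L=\infty$, we have $p-v\ge2p-1\ge2\Delta-1$. In both cases $X_i^K$ has conditional mean at least $\gamma$.

Choose $\lambda\in\{\frac12,\frac14,\ldots\}$ with $\gamma/4<\lambda\le\gamma/2$. Apply (2) to $-X_i^K$, and take a union bound over $J$ and $K$. With probability at least $1-\delta/8$, for all $J,K\subseteq[n]$ and all $m\le n$,

$$
\sum_{i\le m}g_i^J\Big(\lambda X_i^K-\frac{\lambda^2}2\Big)\ge(\lambda\gamma-\lambda^2)\sum_{i\le m}g_i^J-\ln\frac8{\delta w(J)w(K)} . \tag{7}
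$$

*Step 4: counting queries.* Suppose that $G_n$, (5), and (7) all hold. Fix $\pi$, with $J$ as in (6) and $K$ as in (3). Let $H$ be its number of disagreements with $\pi^*$ at settled indices up to $m$.

By (3) and (6), the score $S_m(\pi,I^*\cap[m],\lambda)$ is at least the left side of (7) minus $D$. If $\pi$ survives the $m$-th query, the deletion rule and $\lambda\gamma-\lambda^2\ge\lambda^2$ give

$$
\lambda^2H\le D+\ln\frac{16}{\delta^2\lambda\,w(I^*)w(J)w(K)} .
$$

For $I\subseteq[n]$ we have $\ln(1/w(I))\le\ln2+2|I|\ln(n+1)$. Also, (4) implies $1/\lambda\le n$ when $C$ is large. Hence

$$
H\le k:=C'\gamma^{-2}\big((\mathfrak e+D)\ln(n+1)+\ln(1/\delta)\big)
$$

for a universal constant $C'$.

At each of the first $n$ queries, some surviving policy differs from $\pi^*$. Lemma 9, applied to the settled queries, gives $n\le U+(k+1)\mathfrak e$. By (5) and $\Delta\ge\gamma/3$, this contradicts (4) for large enough $C$. So $G_n$ can occur only if (5) or (7) fails. ∎

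**Proof of Theorem 7** Suppose the environment has gap $\rho$ for $\pi$. For fixed $I$, the action $b_i^I$ is predictable. Whenever $b_i^I\notin\{\bot,\pi(x_i)\}$, the variable

$$
\mathbb 1[y_i=b_i^I]-\mathbb 1[y_i=\pi(x_i)]+\rho
$$

has conditional mean at most $0$. By (2), the probability that $\pi$ is ever deleted is at most $\sum_{I,\lambda}\delta\lambda w(I)/2\le\delta/2$. This proves reliability.

For the query bound we construct an $(L,D)$-list system. If $L=\infty$, take $\Lambda_i^K=\mathcal A$. Otherwise we use the list predictor of Moran et al. (2023). Let $\Lambda_i^K$ consist of the actions $a$ for which $(\Pi_i^K)_{x_i\to a}$ is nonempty and has the same $\mathrm{Ldim}_L$ as $\Pi_i^K$. There are at most $L$ such actions, since $L+1$ of them would yield a deeper tree shattered by $\Pi_i^K$.

Given $\pi$, build $K$ in order of $i$, adding $i$ when $y_i=\pi(x_i)\notin\Lambda_i^K$. The set $\Pi_i^K$ always contains $\pi$, and each addition lowers its dimension. Hence $|K|\le D$, and (3) holds.

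Condition (4) is satisfied by some $n$ of the order stated in the theorem. An $n$-th query requires either that $\pi^*$ has been deleted or that $G_n$ occurs. By Lemma 13, its probability is at most $\delta/2+\delta/4$. ∎

Taking $L=r$ proves the boundedness claim for $Q$ in Theorem 5.

## 6. Exogenous Dynamics

In an exogenous environment the states are independent of the noise. The *queried* states are not, because earlier answers determine $\mathrm{DIS}(V)$. We handle this by showing that the region of disagreement changes only a few times.

**Proof of the boundedness claim for $Q^{\rm ex}$ in Theorem 5** Let $L$ be the cube rank, and suppose that $\mathfrak e<\infty$ and $\gamma=\gamma_L>0$. Theorem 7 covers $L=\infty$, so assume $L$ is finite and put $d=\mathrm{Ndim}_L(\Pi)$. Fix $n$, and condition on $s_1,\ldots,s_T$. The potential answers in different rounds are then independent.

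*Step 1: reducing the supports.* Let $M=\lceil256n/(\delta\gamma^2)\rceil$. For each round $t$, let $\hat p_t$ be the empirical distribution of $M$ fresh samples from $P(\cdot|s_t)$. Drawing the answer from $\hat p_t$ leaves its law unchanged.

The expected squared $\ell_2$ distance between $\hat p_t$ and $P(\cdot|s_t)$ is at most $1/M$. So their $\ell_\infty$ distance exceeds $\gamma/8$ with probability at most $\delta/(4n)$. Condition each $\hat p_t$, independently, on this distance being at most $\gamma/8$. The law of each answer changes by at most $\delta/(4n)$ in total variation. Coupling query by query shows that $\mathbb P(G_n)$ changes by at most $\delta/4$.

Now fix all the $\hat p_t$. The answer in round $t$ lies in a fixed set $A_t$ of at most $M$ actions, and it has gap $\Delta'=\Delta-\gamma/4\ge\Delta/2$. In particular $\rho\le2\Delta'$, and the value of $\gamma_L$ at $\Delta'$ is at least $\gamma/2$.

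*Step 2: there are few epochs.* Split the first $n$ queries into *epochs*, the maximal runs of queries made with the same region $\mathrm{DIS}(V)$. On $G_n$, the regions form a chain $R_1\supsetneq\cdots\supsetneq R_\ell\supsetneq R_{\ell+1}:=\emptyset$.

Choose $z_k\in R_k\setminus R_{k+1}$. Some policy that survives at the start of epoch $k$ differs from $\pi^*$ at $z_k$. It agrees with $\pi^*$ at $z_1,\ldots,z_{k-1}$, since these states lie outside $R_k$. Thus $z_1,\ldots,z_\ell$ is an eluder sequence, and $\ell\le\mathfrak e$.

*Step 3: lists within an epoch.* Suppose an epoch begins in round $t$ with region $R$. Let $W$ consist of the first $n$ rounds $t'\ge t$ with $s_{t'}\in R$, or of all such rounds if there are fewer. This set is determined when the epoch begins. On $G_n$, it contains every query of the epoch. Put

$$
\mathcal B=\{(s_{t'},B):t'\in W,\ B\subseteq A_{t'},\ |B|=L+1\}.
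$$

For nonempty $V'\subseteq\Pi$, let $\dim_{\mathcal B}V'$ be the largest depth of a tree shattered by $V'$ whose types lie in $\mathcal B$. By Lemma 10, it is at most

$$
D_0=(L+1)\,d\,\ln(1+nM^{L+1}).
$$

For a query $i$ of this epoch made in round $t'\in W$, let $\Lambda_i^K$ consist of the $a\in A_{t'}$ for which $(\Pi_i^K)_{x_i\to a}$ is nonempty and has the same $\dim_{\mathcal B}$ as $\Pi_i^K$. For a query outside $W$, let the list be empty. These lists are predictable and, as before, have size at most $L$.

Given $\pi$, construct $K$ as in the proof of Theorem 7. On $G_n$, each addition lowers the current $\dim_{\mathcal B}$, so there are at most $D_0$ additions per epoch. We obtain an $(L,\mathfrak eD_0)$-list system.

For fixed $d,L,\gamma,\delta$, we have $D_0=O(\log n)$. Hence (4) holds at gap $\Delta'$ for some $n$ depending only on $\mathfrak e,d,L,\gamma,\delta$. Lemma 13 and Step 1 then give $\mathbb P(G_n)\le\delta/2$ in the original environment. Since $\pi^*$ is deleted with probability at most $\delta/2$, the learner makes fewer than $n$ queries with probability at least $1-\delta$, for every $T$. ∎

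## 7. Conclusions and Future Directions

In terms of the centered eluder dimension and the class size, the Massart upper bound of HYWS is optimal in the worst case apart from its $\log T$ term, in the parameter range of Theorem 3. For an individual class, bounded query complexity is decided by two things: the eluder dimension, and a list dimension whose list size is set by the noise.

Two quantitative questions remain. First, Theorems 7 and 8 determine the query complexity only up to a polynomial, and it would be interesting to find one dimension that captures it up to logarithmic factors. Second, the loss in Lemma 11 comes partly from requiring a Markov kernel on the given state space. We do not know how much weaker such kernels are than adversaries that remember the whole trajectory.
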